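# Learnability with Independent Partial Labels and Elliptic Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard model for partial labels adds each incorrect label to the bag independently, with unknown probabilities that depend on the true label and the instance. With two labels, different Bayes rules can produce the same bags. We determine when this ambiguity persists with five or more labels. If a bag generation process is in general position, its bags have a second explanation exactly when both explanations come from an elliptic curve, or from a limit of such curves. With six or more labels, every such process therefore identifies all label distributions with at most one exception. Exceptions occur however many labels there are, and they can change the Bayes rule. We also find all explanations of label-aligned bags, show that bags with at most five labels always determine the bag distribution, and derive a Bayes consistent nearest-neighbor algorithm.

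## 1 Introduction

In partial labels learning (PLL), the learner sees a bag of candidate labels for each training instance (Cour et al., 2011). A widely used model for the bags is *independent flipping*: the true label $i$ is always included, and each other label $j$ is included independently with probability $q_{ij}$ (Wen et al., 2021; Lv et al., 2023). These probabilities are unknown in practice and may vary across instances (Xu et al., 2021).

Errandonea et al. (2026) show that a *known* bag generation process allows the recovery of the Bayes rule exactly when its conditional bag distributions are linearly independent. For unknown processes they rely on the label-aligned condition, under which the most probable labels are also the most frequent in the bags. Independent flipping satisfies this condition when labels are deterministic. For stochastic labels, their Appendix A.5 gives two binary scenarios with identical bags and opposite Bayes rules. That example has more parameters than observable probabilities, which is no longer the case with five or more labels. We therefore ask: *which independent flipping scenarios can be confused with each other?*

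With $c$ labels, the bags follow a mixture of $c$ product distributions on $c$ bits. Existing results for such mixtures give sufficient conditions for uniqueness. Guarantees based on separated means require $2c-1$ bits (Tahmasebi et al., 2018; Gordon et al., 2024). Kruskal-type criteria certify individual decompositions (Kruskal, 1977; Lovitz and Petrov, 2023), and generic mixtures are known to be identifiable from far fewer bits (Allman et al., 2009; Bocci and Chiantini, 2013). These results lead one to expect uniqueness in most scenarios, but they do not describe the exceptions.

The closest work is Proposition 4.1 of Bocci and Chiantini (2013), where an elliptic curve gives a second decomposition of a general rank-five tensor on five bits. For independent flipping in general position, we prove a converse for every $c\ge5$: elliptic curves and their limits are the only source of ambiguity. Our contributions are the following.

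- We characterize all scenarios that generate the same bags as a process in general position.
- For $c\ge6$, we show that such a process has at most one ambiguous label distribution. We construct examples in which the two explanations put almost all their mass on different labels.
- We show, for arbitrary flipping probabilities, that bags with at most five labels determine the bag distribution. The number five is optimal.
- We find all explanations of label-aligned flipping with a fully supported label distribution, and the sharp flipping rate above which nearly deterministic labels can be confused.
- We give an adaptive nearest-neighbor algorithm that is Bayes consistent without the label-aligned condition.

## 2 Learnability with independent flipping and the label-aligned condition

### 2.1 Preliminaries

Instances belong to a finite-dimensional normed space $\mathcal X$, and labels to $\mathcal Y=\{1,\dots,c\}$. The learner receives $n$ i.i.d. instance-bag pairs, with
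$$P(s\mid i,x)=\prod_{j\in s}q_{ij}(x)\prod_{j\notin s}(1-q_{ij}(x)),\qquad q_{ii}=1,\qquad 0\le q_{ij}<1\ \ (j\ne i).$$
The functions $q_{ij}(x)$ and $\pi_i(x)=P(i\mid x)$ are measurable and unknown. In this section we fix $x$ and omit it.

We call $q$ a *process* and $(\pi,q)$ a *scenario*. Scenarios that differ only in rows $i$ of $q$ with $\pi_i=0$ are regarded as equal. Two scenarios are *equivalent* if they have the same bag distribution. A scenario is *identifiable* if it is equivalent to no other.

Define the *weights* and *odds*
$$w_i=\pi_i\prod_{j\ne i}(1-q_{ij}),\qquad a_{ij}=\frac{q_{ij}}{1-q_{ij}}\quad(j\ne i).$$
Then
$$P(s)=\sum_{i\in s}w_i\prod_{j\in s\setminus\{i\}}a_{ij},\qquad \pi_i=w_i\prod_{j\ne i}(1+a_{ij}).\tag{1}$$
We also write a scenario as $(w,a)$. Any nonnegative $a$ and nonzero $w\ge0$ define a scenario once $w$ is rescaled. Since $P(\{i\})=w_i$, equivalent scenarios have the same weights.

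### 2.2 Learnability with an unknown process

**Definition 2.1.** A process $q$ is in *general position* if

- (i) the entries of each column of $q$ are distinct, and
- (ii) for all $i\ne j$, any four of the vectors $(1,q_{ki},q_{kj},q_{ki}q_{kj})$, $k\in\mathcal Y$, are linearly independent.

Condition (ii) is the linear independence condition of Errandonea et al. (2026), applied to any four true labels when only the presence of $i$ and $j$ is observed. Both conditions ask that certain polynomials do not vanish. Theorem 2.5 below supplies processes that satisfy them, so almost every process does. We impose general position only on the true process. The competing scenario is unrestricted.

**Definition 2.2.** Let $\Gamma\subset\mathbb C$ be a lattice with Weierstrass zeta function $\zeta$. Take $u_1,v_1,\dots,u_c,v_c$ distinct modulo $\Gamma$, take $\kappa_j\in\mathbb C$, and set
$$f_j(\xi)=\kappa_j+w_j\big(\zeta(\xi-u_j)-\zeta(\xi-v_j)\big).$$
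The arrays $a_{ij}=f_j(u_i)$ and $b_{ij}=f_j(v_i)$, $i\ne j$, form an *elliptic pair with weights $w$*.

For $w_j\ne0$, these $f_j$ are exactly the meromorphic functions on $\mathbb C/\Gamma$ whose only poles are simple poles at $u_j$ and $v_j$, with residues $w_j$ and $-w_j$.

**Theorem 2.3** (Characterization). Let $c\ge5$, let $(w,a)$ be a scenario whose process is in general position, and let $(w',b)$ be a different scenario. They are equivalent if and only if $w'=w$ and $(a,b)$ is a limit of elliptic pairs with weights $w$.

**Proof.** **Sufficiency:** For an elliptic pair and a bag $s$, the residues of $\prod_{j\in s}f_j$ add to zero, that is,
$$\sum_{i\in s}w_i\prod_{j\in s\setminus\{i\}}a_{ij}-\sum_{i\in s}w_i\prod_{j\in s\setminus\{i\}}b_{ij}=0.$$
This identity passes to limits, and (1) gives the equivalence.

**Necessity:** See Appendix A.2. ∎

Residue identities of this kind are classical, and related identities underlie the integrable systems of Ruijsenaars (1987). The content of the theorem is necessity. Its proof constructs the curve explicitly from the two scenarios, and a limit is needed only when that curve is singular.

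The following theorem gives the consequence for learning.

**Theorem 2.4** (At most one exception). Let $c\ge6$ and let $q$ be in general position. Then $(\pi,q)$ is identifiable for every label distribution $\pi$, with at most one exception. An exceptional scenario is equivalent to exactly one other scenario. The processes in general position that have an exception lie in a semialgebraic set of dimension at most $4c$, which is less than the dimension $c(c-1)$ of all processes.

For a known process, (1) determines every label distribution. The theorem shows that not knowing the process costs at most one of them. The next result shows that this exception cannot be removed by adding labels.

**Theorem 2.5** (Exceptions can change the Bayes rule). For every $c\ge5$ and $\varepsilon>0$, there are equivalent scenarios $(\pi,q)$ and $(\pi',q')$, with both processes in general position, such that $\pi_1>1-\varepsilon$ and $\pi'_2>1-\varepsilon$.

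Equivalence involves $2^c-1$ bags. The following result reduces it to at most $c^5$ of them, and does not require general position.

**Theorem 2.6** (Five labels suffice). Two scenarios that give the same probability to every bag with at most five labels are equivalent. For $c\ge10$, five cannot be replaced by four.

**Proofs.** See Appendices A.3, A.6 and A.4, respectively. ∎

### 2.3 Label-aligned processes

A process is label-aligned if $\arg\max_jP(j\in s)=\arg\max_j\pi_j$ for every $\pi$. Taking $\pi$ uniform on $\{i,j\}$ gives $q_{ij}=q_{ji}$. Taking it uniform on $\{i,j,k\}$ then gives $q_{ki}=q_{kj}$. Hence all off-diagonal entries equal a common rate $\tau$. Conversely, this *uniform flipping* is label-aligned, since $P(j\in s)=\tau+(1-\tau)\pi_j$.

Uniform flipping is far from general position, and its bags have a continuum of explanations.

**Theorem 2.7.** Consider uniform flipping with rate $\tau\in(0,1)$ and a fully supported $\pi$. The equivalent scenarios are exactly those obtained as follows. Partition $\mathcal Y$ into blocks, and choose real numbers $t_i$ that are distinct within each block. Set $r_{ij}=1/(t_i-t_j)$ within blocks and $r_{ij}=0$ across blocks. Provided that $\pi_jr_{ij}\ge-\tau$ for all $i\ne j$, take
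$$\pi'_i=\pi_i\prod_{j\ne i}(1+\pi_jr_{ij}),\qquad q'_{ij}=1-\frac{1-\tau}{1+\pi_jr_{ij}}.$$

**Corollary 2.8** (Sharp threshold). Let $\tau_c\in(0,1)$ solve $\tau=(1-\tau)^{c-1}$, and consider uniform flipping with rate $\tau$.

- If $\tau<\tau_c$ and $\pi_1$ is close enough to one, label 1 is the unique most probable label in every equivalent scenario.
- If $\tau>\tau_c$, there are distributions with $\pi_1$ arbitrarily close to one for which an equivalent scenario has label 2 as its unique most probable label.

**Proofs.** See Appendix A.5. ∎

For ten labels, $\tau_{10}\approx0.176$. Above this rate, independence alone cannot guarantee the Bayes rule, even for nearly deterministic labels.

## 3 The nearest-neighbor algorithm

We use the elimination scheme of Errandonea et al. (2026), which builds on Balsubramani et al. (2019), and replace label frequencies with a measure of fit.

Let $p(x)$ be the vector of probabilities at $x$ of the nonempty bags with at most five labels. Let $\hat p_k$ be its empirical version over the $k$ nearest neighbors of $x$, with distance ties broken by independent uniform marks. Let $\bar q\le1$ be a known bound on the off-diagonal flipping probabilities; the trivial bound $\bar q=1$ is allowed.

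Let $\mathcal M_y$ be the set of vectors $p$ generated by scenarios that obey this bound and have $y$ as a most probable label. Write $\rho_y(p)$ for the $\ell_\infty$ distance from $p$ to $\mathcal M_y$.

**Algorithm 1.** Given an instance $x$ and a confidence parameter $\delta\in(0,1)$:

1. Set $\hat s=\mathcal Y$, $\ell=\log(2nc^5/\delta)$ and $\Delta_k=\sqrt{\ell/(2k)}$.
2. For $k=1,\dots,n-1$, remove from $\hat s$ every $y$ with $\rho_y(\hat p_k)>\min_{j\in\hat s}\rho_j(\hat p_k)+2\Delta_k$.
3. Return the smallest label in $\hat s$.

### 3.1 Consistency

**Theorem 3.1** (Consistency). Suppose that, for almost every $x$, all scenarios equivalent to $(\pi(x),q(x))$ have the same most probable labels. Suppose also that $\bar q<1$, or that $\pi(x)$ has full support almost everywhere. Then the risk of Algorithm 1 with $\delta=n^{-2}$ converges almost surely to the Bayes risk.

**Proof.** See Appendix A.7. ∎

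By Theorem 2.4, the first hypothesis holds for $c\ge6$ whenever $q(x)$ is in general position and $\pi(x)$ avoids its single possible exception. This covers scenarios that are far from label-aligned. For example, label 2 is more frequent than label 1 if $\pi_1=0.9$ and the off-diagonal entries of columns 1 and 2 are near $0.01$ and $0.99$, respectively. The result is compatible with the maximality theorem of Errandonea et al. (2026), because the hypothesis excludes some label-aligned scenarios by Corollary 2.8.

### 3.2 Rates of convergence

Let $\gamma(x)$ be the minimum of $\rho_y(p(x))$ over the labels that are not most probable at $x$, with $\gamma(x)=1$ if there are none. Write $p(B)$ for the average of $p$ over a ball $B$. Call a closed ball $B(x,R)$ *admissible* if
$$\|p(B(x,r))-p(x)\|_\infty\le\gamma(x)/4$$
for all $r\le R$ such that $B(x,r)$ has positive mass. The *advantage* $\operatorname{adv}(x)$ is $\gamma(x)^2$ times the supremum of the masses of admissible balls.

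**Theorem 3.2** (Query-specific convergence). If $n\operatorname{adv}(x)\ge136\log(2nc^5/\delta)$, then Algorithm 1 returns a most probable label of $x$ with probability at least $1-2\delta$.

**Proof.** See Appendix A.7. ∎

## 4 Conclusion

For independent flipping in general position with at least five labels, ambiguity comes only from elliptic curves and their limits. With at least six labels, it affects at most one label distribution per process. Label-aligned flipping with a positive rate behaves in the opposite way: every fully supported label distribution has infinitely many explanations.

### Limitations

We do not classify the processes that are neither uniform nor in general position. Algorithm 1 requires nonconvex minimizations, and we give neither a running-time bound nor experiments. The margin $\gamma(x)$ can be very small when small bags are rare or when the scenario is close to an ambiguous one.

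## Appendix A. Theorems, Lemmas, and Proofs

### A.1 Notation and definitions

Let $(w,a)$ and $(w,b)$ be two scenarios. When $w_i=0$, we set row $b_i$ equal to row $a_i$.

A polynomial in $z_1,\dots,z_c$ is *multilinear* if it has degree at most one in each variable, and *bilinear* if it also involves at most two variables. Write $z^s=\prod_{j\in s}z_j$. A polynomial that does not involve $z_i$ can be evaluated at $a_i$ by setting $z_j=a_{ij}$. For multilinear $F$, define
$$\Lambda(F)=\sum_iw_i\big[\partial_iF(a_i)-\partial_iF(b_i)\big].$$
By (1), $\Lambda(z^s)$ is the difference between the two probabilities of bag $s$. So the scenarios are equivalent exactly when $\Lambda=0$. For an elliptic pair, $\Lambda(F)$ is the sum of the residues of $F(f_1,\dots,f_c)$.

In the rest of this subsection we assume only that $\Lambda$ vanishes in degree at most five. Put $d_{ij}=w_i(a_{ij}-b_{ij})$. From $\Lambda(z_iz_j)=0$ we get $d_{ij}=-d_{ji}$. Let $D$ be the graph on $\mathcal Y$ whose edges are the pairs with $d_{ij}\ne0$. Thus $ij$ is an edge exactly when $a_{ij}\ne b_{ij}$, and both ends of an edge have positive weight.

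Call a multilinear $F$ in the variables indexed by $K$ *pole-free* if $\partial_iF(a_i)=\partial_iF(b_i)=0$ for all $i\in K$. The next lemma is a discrete form of Liouville's theorem.

**Lemma A.1.** Let $F$ be pole-free with $|K|\le3$, and let $l,m\notin K$. Then $F(a_l)=F(b_l)$. If $lm$ is an edge, then also $F(a_l)=F(a_m)$.

**Proof.** We have $0=\Lambda(Fz_l)=w_l(F(a_l)-F(b_l))$, and $a_l=b_l$ if $w_l=0$. It follows that $0=\Lambda(Fz_lz_m)=d_{lm}(F(a_l)-F(a_m))$. ∎

**Lemma A.2.**

- (a) If $ij$ is not an edge, then $(z_i-a_{ji})(z_j-a_{ij})$ is pole-free.
- (b) Let $ij$ be an edge, let $k\ne i,j$, and let the bilinear polynomial $L(z_i,z_j)$ vanish at $a_k$ and $b_k$. Then there is a bilinear $M(z_i,z_j)$, unique up to an additive constant, such that $Lz_k-M$ is pole-free.

**Proof.** Part (a) is immediate. In (b), the conditions at $k$ hold by assumption. Write $M=\alpha z_iz_j+\beta z_i+\beta'z_j+\text{const}$. The conditions at $a_i$, $b_i$ and $a_j$ are
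$$\alpha a_{ij}+\beta=a_{ik}\,\partial_iL(a_i),\qquad \alpha b_{ij}+\beta=b_{ik}\,\partial_iL(b_i),\qquad \alpha a_{ji}+\beta'=a_{jk}\,\partial_jL(a_j).\tag{2}$$
They have a unique solution because $a_{ij}\ne b_{ij}$. The condition at $b_j$ then follows from $\Lambda(Lz_k-M)=0$ and $w_j\ne0$. ∎

We say that a multilinear $F$ in the variables $K$ *vanishes on row $l$* if $F(a_l)=0$ when $l\notin K$, or if $\partial_lF(a_l)=0$ when $l\in K$. Substituting $z_i=t_i/(1-t_i)$ and multiplying by $\prod_{i\in K}(1-t_i)$ is a linear bijection of the multilinear polynomials in $K$. Under it, vanishing on row $l$ becomes vanishing at $(q_{li})_{i\in K}$. Hence condition (ii) says:

> No nonzero bilinear polynomial vanishes on four rows.

### A.2 Proof of necessity in Theorem 2.3

Assume that $c\ge5$, that $\Lambda=0$, that the process of $a$ is in general position, and that $a\ne b$. We first prove three lemmas.

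**Lemma A.3.** The graph $D$ is complete. In particular, all weights are positive.

**Proof.** Suppose that $ij$ is a non-edge and $kl$ is an edge disjoint from it. By Lemmas A.1 and A.2(a), the polynomial $(z_i-a_{ji})(z_j-a_{ij})$ minus a suitable constant vanishes on rows $i,j,k,l$. This contradicts (ii). So every pair disjoint from a non-edge is a non-edge.

Since $c\ge5$, any two intersecting pairs are both disjoint from a third pair. A single non-edge would therefore make $D$ empty, contrary to $a\ne b$. ∎

**Lemma A.4.** For distinct $i,j,k,l$, the rows $a_k,b_k,a_l,b_l$ have four distinct restrictions to the coordinates $(i,j)$.

**Proof.** Lemma A.3 separates $a_k$ from $b_k$ and $a_l$ from $b_l$. Condition (i) separates $a_k$ from $a_l$. By symmetry in $k$ and $l$, it remains to exclude that $b_k$ agrees in coordinates $(i,j)$ with some $g\in\{a_l,b_l\}$.

Suppose it does, and let $g'$ be the other element of $\{a_l,b_l\}$. Set
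$$F=(z_k-g'_k)(z_l-a_{kl})-\kappa,$$
with $\kappa$ chosen so that $F(a_i)=0$. For multilinear $G$ not involving $z_k$ or $z_l$, the labels $k$ and $l$ contribute $\lambda G(b_k)+\lambda'G(g)$ to $\Lambda(FG)$, where $\lambda,\lambda'$ do not depend on $G$. Taking $G=1$ gives $\lambda'=-\lambda$. So whenever $G(b_k)=G(g)$,
$$\sum_{m\ne k,l}w_m\big[F(a_m)\partial_mG(a_m)-F(b_m)\partial_mG(b_m)\big]=0.$$
The choices $G=z_i$, $z_j$ and $z_iz_j$ show that $F$ vanishes at $a_i,b_i,a_j,b_j$.

If $g=b_l$, then $F$ vanishes on rows $i,j,k,l$, contradicting (ii). If $g=a_l$, take a fifth label $m$ and $G=(z_i-b_{mi})(z_j-a_{lj})z_m$, which vanishes at $b_k$ and $g$. This gives
$$F(a_m)(a_{mi}-b_{mi})(a_{mj}-a_{lj})=0.$$
The last two factors are nonzero, so $F$ vanishes on rows $i,j,k,m$. This again contradicts (ii). ∎

For $k\ge3$, put $A_k=(a_{k1},a_{k2})$ and $B_k=(b_{k1},b_{k2})$. These $2c-4$ points are distinct by Lemma A.4.

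**Lemma A.5.** A bilinear $H(z_1,z_2)$ that vanishes at all $A_k$ and $B_k$ is zero.

**Proof.** By Lemma A.4, after possibly exchanging labels 3 and 4, we have $a_{13}\ne b_{23}$. The polynomial $G=(z_3-b_{23})(z_4-a_{24})(z_5-b_{15})$ vanishes at $b_2$, $a_2$ and $b_1$, but not at $a_1$. Hence $0=\Lambda(HG)=w_1\partial_1H(a_1)G(a_1)$. So $H$ vanishes on rows $1,3,4,5$, and (ii) gives $H=0$. ∎

**Step 1: the rows lie on one curve.** For $k\ge3$, let
$$L_k=(z_1-a_{k1})(z_2-b_{k2}),\qquad L'_k=(z_1-b_{k1})(z_2-a_{k2}).$$
Their common zeros are exactly $A_k$ and $B_k$. Lemma A.2(b) gives pole-free polynomials
$$F_k=L_kz_k-M_k,\qquad F'_k=L'_kz_k-M'_k.\tag{3}$$
By Lemmas A.1 and A.3, we can choose their constant terms so that both vanish at $a_m$ and $b_m$ for all $m\notin\{1,2,k\}$. Then
$$\Phi_k=L_kM'_k-L'_kM_k$$
vanishes at $A_m$ and $B_m$ for every $m\ge3$, including $m=k$.

The polynomial $\Phi_k$ has degree at most two in each variable. By (2), its coefficient of $z_1^2z_2^2$ is
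$$\lambda_k=-\frac{(a_{k2}-b_{k2})(a_{1k}-b_{1k})}{a_{12}-b_{12}}\ne0.$$
Its coefficient of $z_1^2$ is $\partial_1L_k\,\partial_1M'_k-\partial_1L'_k\,\partial_1M_k$. This vanishes at $z_2=a_{12}$ and $z_2=b_{12}$, because $F_k$ and $F'_k$ are pole-free. Likewise, the coefficient of $z_2^2$ vanishes at $z_1=a_{21}$ and $z_1=b_{21}$. Therefore
$$\Phi_k/\lambda_k=(z_1-a_{21})(z_1-b_{21})(z_2-a_{12})(z_2-b_{12})+H_k\tag{4}$$
with $H_k$ bilinear. Lemma A.5, applied to the differences $H_k-H_l$, shows that (4) is the same polynomial $\Phi$ for every $k$.

**Step 2: the curve and its marked points determine the pair.** Consider the *data*
$$w,\qquad \Phi,\qquad\text{columns 1 and 2 of }a\text{ and }b,\qquad\text{row 1 of }a.$$
For each $k\ge3$, we recover column $k$ of both arrays as follows.

1. The equation $\Lambda(z_1z_k)=0$ gives $b_{1k}$.
2. The equations $\Lambda(z_2z_k)=\Lambda(z_1z_2z_k)=0$ are linear in $(a_{2k},b_{2k})$. They are nonsingular because $a_{21}\ne b_{21}$.
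3. Equations (2) give the nonconstant coefficients of $M_k$ and $M'_k$.
4. Evaluating $L_kM'_k-L'_kM_k=\lambda_k\Phi$ at $(a_{k1},b_{k2})$ and at $(b_{k1},a_{k2})$ gives their constant terms.
5. For $m\notin\{1,2,k\}$, the entry $a_{mk}$ equals $M_k(A_m)/L_k(A_m)$ or $M'_k(A_m)/L'_k(A_m)$. At least one denominator is nonzero, since $A_m\notin\{A_k,B_k\}$. The entry $b_{mk}$ is obtained in the same way from $B_m$.

Thus $(a,b)$ is given by rational formulas whose denominators do not vanish at its data.

**Step 3: smoothing the curve.** A polynomial has finitely many critical values. So the complex curve $\Phi=\eta$ is smooth for all small $\eta\ne0$. By (4), its closure $E_\eta$ in $\mathbb P^1\times\mathbb P^1$ adds exactly the points
$$u_1=(\infty,a_{12}),\quad v_1=(\infty,b_{12}),\quad u_2=(a_{21},\infty),\quad v_2=(b_{21},\infty).$$
At these points it is smooth and meets the lines at infinity transversally. A smooth curve of bidegree $(2,2)$ is irreducible and has genus one, so $E_\eta\cong\mathbb C/\Gamma$.

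The coordinate functions $f_1=z_1$ and $f_2=z_2$ have only simple poles, at $u_1,v_1$ and at $u_2,v_2$ respectively. Rescale the coordinate on $\mathbb C$ so that $f_1$ has residue $w_1$ at $u_1$. If $r$ is the residue of $f_2$ at $u_2$, the residue theorem for $f_1$, $f_2$ and $f_1f_2$ gives
$$w_1(a_{12}-b_{12})+r(a_{21}-b_{21})=0.$$
Hence $r=w_2$.

Since $\Phi:\mathbb C^2\to\mathbb C$ is an open map, for $k\ge3$ we can choose points $u_k\to A_k$ and $v_k\to B_k$ on $E_\eta$ as $\eta\to0$. They are distinct for small $\eta$. Define $f_k$ as in Definition 2.2, with its constant fixed by $f_k(u_1)=a_{1k}$. We obtain an elliptic pair $(a^\eta,b^\eta)$ with weights $w$. Its data, with $\Phi-\eta$ as the polynomial, converge to the data of $(a,b)$.

It remains to check that this pair satisfies the formulas of Step 2. It has $\Lambda=0$, so items 1 to 3 apply, the proof of Lemma A.2(b) being valid over $\mathbb C$. Its pole-free polynomials (3), evaluated at $(f_1,f_2,f_k)$, have no poles on $E_\eta$ and are therefore constant. Choose their constant terms so that they vanish on $E_\eta$. This gives item 5.

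The resulting polynomial (4) vanishes on the affine part of $E_\eta$ and differs from $\Phi-\eta$ by a bilinear polynomial. That difference is divisible by $\Phi-\eta$, so it is zero. This gives item 4.

By continuity of the formulas, $(a^\eta,b^\eta)\to(a,b)$. If $\Phi=0$ is already smooth, we may take $\eta=0$, and $(a,b)$ is itself elliptic. ∎

### A.3 Proof of Theorem 2.4

Fix $i\ne k$. For a third label $j$, let $N_j$ be the space of multilinear polynomials in $z_i,z_j,z_k$ that vanish on all rows. It depends only on $q$. We claim that $\dim N_j\ge3$ for at most one $j$.

Restrict $q$ to six rows, write $Q_j\in\mathbb R^6$ for column $j$, and multiply vectors entrywise. Let $U=\operatorname{span}(1,Q_i,Q_k,Q_iQ_k)$. By (ii), $U^\perp$ has dimension two, and its nonzero vectors have at least five nonzero entries.

If $\dim N_j\ge3$, then $\dim(U+Q_jU)\le5$. So some $\mu\ne0$ satisfies $\mu,Q_j\mu\in U^\perp$. By (i), these two vectors form a basis of $U^\perp$. Suppose that a second label $j'$ gives a vector $\nu$ in the same way. Then
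$$\nu=(\alpha+\beta Q_j)\mu,\qquad Q_{j'}\nu=(\alpha'+\beta'Q_j)\mu,\qquad(\alpha,\beta)\ne0.$$
Thus $(\alpha+\beta Q_j)Q_{j'}=\alpha'+\beta'Q_j$ on five rows. This contradicts (ii) and proves the claim.

Choose $j$ with $\dim N_j\le2$. Suppose that, for some weights $w$, the scenario $(w,a)$ is equivalent to a different scenario $(w,b)$. Construct the polynomials (3) with $(i,j)$ in place of $(1,2)$. They are linearly independent and lie in $N_j$, so they span it. The common zeros of $\{\partial_kF:F\in N_j\}$ are therefore exactly $(a_{ki},a_{kj})$ and $(b_{ki},b_{kj})$. Hence $q$ alone determines $b_{ki}$.

Since $i$ and $k$ were arbitrary, $q$ determines $b$. It also determines the ratios
$$\frac{w_k}{w_i}=-\frac{a_{ik}-b_{ik}}{a_{ki}-b_{ki}},$$
and so it determines both scenarios.

For the dimension bound, we count the real data of Step 2. There are $c-1$ weight ratios, three parameters $a_{12},b_{12},a_{21}$ (which determine $b_{21}$), and four coefficients of the bilinear part of $\Phi$. There are also $2(c-2)$ points on the curve $\Phi=0$ and $c-2$ entries $a_{1k}$. The data therefore range over a semialgebraic set of dimension at most $4c$. The array $a$ is their image under one of finitely many rational maps, and such maps do not increase dimension. ∎

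### A.4 Proof of Theorem 2.6

The singleton bags give equal weights, so Appendix A.1 applies. If $lm$ is an edge and $k$ is adjacent to neither end, then $0=\Lambda(z_lz_mz_k)=d_{lm}(a_{lk}-a_{mk})$. Hence
$$a_{lk}=a_{mk}.\tag{5}$$

Let $|s|\ge6$, and assume by induction that $\Lambda$ vanishes in degree less than $|s|$. Choose distinct $i,j,k\in s$. If $ij$ is a non-edge, apply Lemma A.2(a). Otherwise apply Lemma A.2(b) with $L=(z_i-a_{ki})(z_j-b_{kj})$. In both cases we obtain a pole-free $F$ in variables $K\subset s$, with $|K|\le3$, that equals $z^K$ plus terms of lower degree. With $V=s\setminus K$, Lemma A.1 gives
$$\Lambda(z^s)=\Lambda(Fz^V)=\sum_{l\in V}w_lF(a_l)\Big[\prod_{m\in V\setminus\{l\}}a_{lm}-\prod_{m\in V\setminus\{l\}}b_{lm}\Big].$$

Let $W$ be a connected component of the subgraph of $D$ induced on $V$. By Lemma A.1, $F(a_l)$ is constant for $l\in W$. For $m\in V\setminus W$, we have $a_{lm}=b_{lm}$, and this value does not depend on $l\in W$ by (5). So the terms with $l\in W$ add up to a multiple of $\Lambda(z^W)=0$. Hence $\Lambda(z^s)=0$.

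For optimality, index five labels by $\mathbb Z_5$, give them unit weights, and set $a_{ij}=\alpha_{j-i}$. Compare
$$(\alpha_1,\alpha_2,\alpha_3,\alpha_4)=(3,\ 3+\sqrt5,\ 3-\sqrt5,\ 3)\qquad\text{and}\qquad(5,4,2,1).$$
For both choices, the sum in (1) equals $6$ on pairs, $27$ on translates of $\{0,1,2\}$, $22$ on translates of $\{0,2,4\}$, and $78$ on bags of size four. On the full bag it equals $180$ and $200$, respectively.

Now take two blocks of five labels, one with each choice. Set all other odds to zero and give all labels equal weight. Exchanging the two choices preserves the normalizing constant and the probabilities of all bags of size at most four. It changes the probabilities of the two blocks. ∎

### A.5 Proofs of Theorem 2.7 and Corollary 2.8

Here $w_i=\pi_i(1-\tau)^{c-1}$, and all odds equal $a_0=\tau/(1-\tau)$. Write the competing odds as
$$b_{ij}=a_0+\frac{\pi_jr_{ij}}{1-\tau}.$$
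Then $b_{ij}\ge0$ exactly when $\pi_jr_{ij}\ge-\tau$. The polynomials $\prod_{j\in s}(z_j-a_0)$ form a basis of the multilinear polynomials. Applying $\Lambda$ to them shows that equivalence means
$$\sum_{i\in s}\prod_{j\in s\setminus\{i\}}r_{ij}=0\qquad\text{for all }|s|\ge2.\tag{6}$$

Pairs give $r_{ij}=-r_{ji}$, and triples give $r_{ij}r_{ik}+r_{ji}r_{jk}+r_{ki}r_{kj}=0$. So $r_{ij}r_{ik}\ne0$ implies $r_{jk}\ne0$, and the nonzero entries form disjoint cliques. Within a clique, dividing by $r_{ij}r_{jk}r_{ki}$ gives $1/r_{ij}+1/r_{jk}+1/r_{ki}=0$. Hence $1/r_{ij}=t_i-t_j$ for suitable real $t_i$.

Conversely, let $r$ have this form. If $s$ meets two blocks, every term of (6) is zero. Otherwise, (6) is the sum of the residues of $\prod_{j\in s}(\xi-t_j)^{-1}$, which is zero (Lagrange's identity). The formulas for $\pi'$ and $q'$ follow from (1). This proves the theorem.

For the corollary, every equivalent scenario satisfies
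$$\pi'_1\ge P(\{1\})=\pi_1(1-\tau)^{c-1},\qquad \pi'_j\le P(j\in s)\le\tau+(1-\tau)(1-\pi_1)\quad(j\ne1).$$
This proves the claim for $\tau<\tau_c$.

For $\tau>\tau_c$, choose $\sigma\in(\tau_c,\tau)$. For $j\ge2$, set $\pi_j=\eta^{j-1}$ and $t_j=\pi_j/\sigma$. Give the remaining mass to label 1, set $t_1=0$, and use a single block. As $\eta\to0$:

- $\pi_jr_{1j}=-\sigma$ for $j\ge2$;
- $\pi_1r_{i1}=\sigma\pi_1/\pi_i>0$ for $i\ge2$;
- for $i,j\ge2$, $\pi_jr_{ij}$ tends to $-\sigma$ if $j<i$ and to $0$ if $j>i$.

So all $b_{ij}$ are strictly positive for small $\eta$, and
$$\pi'_1=\pi_1(1-\sigma)^{c-1},\qquad \pi'_i\to\sigma(1-\sigma)^{i-2}\quad(i\ge2).\tag{7}$$
Since $\sigma>(1-\sigma)^{c-1}$, label 2 is eventually the unique most probable label, while $\pi_1\to1$. ∎

### A.6 Proof of Theorem 2.5

Take the equivalent scenarios in (7), with $\max\{\tau_c,1-\varepsilon\}<\sigma<\tau<1$ and $\eta$ small. Their odds are strictly positive, and $\pi_1,\pi'_2>1-\varepsilon$. With $v_j=-(1-\tau)^ct_j$, the odds are
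$$a_{ij}=a_0,\qquad b_{ij}=a_0-\frac{w_j}{v_i-v_j}.$$

In Definition 2.2, take these $v_j$ together with $u_j=jT$, $\kappa_j=a_0$ and $\Gamma=R(\mathbb Z+\sqrt{-1}\,\mathbb Z)$. The function $\zeta$ is real on the real axis, and $\zeta(\xi)\to1/\xi$ as $R\to\infty$. Choosing $T$ large and then $R$ large therefore gives a real elliptic pair arbitrarily close to $(a,b)$. Perturb it so that $R$ and the $2c$ real points are linearly independent over $\mathbb Q$. After rescaling $w$, we have two equivalent scenarios that still satisfy $\pi_1,\pi'_2>1-\varepsilon$.

To check general position, we use Abel's theorem: the zeros and the poles of a nonzero elliptic function have the same sum modulo $\Gamma$. If $f_j$ took the same value at two other marked points, their sum would be congruent to $u_j+v_j$. Rational independence excludes this, which proves (i).

For (ii), let a bilinear $F(z_i,z_j)$ vanish on four rows, and put $g=F(f_i,f_j)$. If $g\not\equiv0$, then $\operatorname{div}(g)+u_i+v_i+u_j+v_j$ is an effective divisor of degree four. It contains $u_l$ for each of the four rows $l$. The sum of these four points is then congruent to $u_i+v_i+u_j+v_j$, which is impossible.

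So $g\equiv0$. Its residues at $u_i$ and $v_i$ show that $\partial_iF$ vanishes at the two distinct values $f_j(u_i)$ and $f_j(v_i)$. Hence $\partial_iF=0$. Likewise $\partial_jF=0$, and so $F=0$. The argument for the second process is symmetric. ∎

### A.7 Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.2.** We use the conditioning argument of Chaudhuri and Dasgupta (2014). Given the distance and the mark of neighbor $k+1$, the first $k$ neighbors, in random order, are i.i.d. Their mean bag vector $\bar p_k$ is a convex combination of the averages over the open and closed balls of that radius. Hoeffding's inequality and a union bound give
$$\|\hat p_k-\bar p_k\|_\infty\le\Delta_k\qquad\text{for all }k<n,$$
with probability at least $1-\delta$.

Write $\gamma=\gamma(x)\le1$. By hypothesis, some admissible ball has mass at least $68\ell/(n\gamma^2)$. By the Chernoff bound, it contains at least $34\ell/\gamma^2$ training instances with probability at least $1-\delta$. Assume that both events hold, and put $k_0=\lfloor32\ell/\gamma^2\rfloor+1$.

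The ball contains the first $k_0+1$ neighbors. Open balls are increasing unions of closed balls, so $\|\hat p_k-p(x)\|_\infty\le\gamma/4+\Delta_k$ for all $k\le k_0$. Since each $\rho_y$ is 1-Lipschitz,
$$\rho_y(\hat p_k)\le\gamma/4+\Delta_k\ \text{ if $y$ is most probable},\qquad \rho_y(\hat p_k)\ge3\gamma/4-\Delta_k\ \text{ otherwise}.$$

At each step $k\le k_0$, a minimizing label survives. If it is not most probable, these bounds show that no most probable label is removed. So some most probable label survives through step $k_0$. At that step $\Delta_{k_0}<\gamma/8$, so $\gamma/2-2\Delta_{k_0}>2\Delta_{k_0}$, and every label that is not most probable is removed. ∎

**Proof of Theorem 3.1.** Fix an $x$ that satisfies the hypotheses, and suppose that $\rho_y(p(x))=0$. By compactness, $p(x)$ is generated by a limit $(\pi',q')$ of scenarios with $y$ most probable and off-diagonal entries at most $\bar q$.

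The off-diagonal entries of $q'$ are less than one. This is clear if $\bar q<1$. If $\pi(x)$ has full support, it holds because every singleton bag has positive probability. So $(\pi',q')$ is a scenario, and it is equivalent to $(\pi(x),q(x))$ by Theorem 2.6. By hypothesis, $y$ is then most probable at $x$. This shows that $\gamma(x)>0$.

The Lebesgue–Besicovitch differentiation theorem gives $p(B(x,r))\to p(x)$ as $r\to0$ for almost every $x$. Hence $\operatorname{adv}(x)>0$ almost everywhere. For each such $x$, Theorem 3.2 and the Borel–Cantelli lemma show that, almost surely, the output is a most probable label for all large $n$. Fubini's theorem and dominated convergence give the almost sure convergence of the risk. ∎
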